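\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\vt{{\boldsymbol\theta}}
\def\vk{{\boldsymbol k}}
\def\vi{{\boldsymbol i}}
\def\vz{{\boldsymbol z}}
\def\vo{{\boldsymbol 0}}
\def\E{\mathbb E}
\def\N{\mathbb N}
\def\cK{\mathcal K}
\def\cH{\mathcal H}
\def\cA{\mathcal A}
\def\ind#1{\llbracket #1\rrbracket}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf Exact Validity of Linear I.I.D.\ Tests\\ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of whether shuffled data are iid is valid at level $\alpha$ if no iid distribution makes it reject with probability above $\alpha$. Can validity be checked? We consider an infinite sample space and deterministic tests that compare an integer linear combination of the second-order counts with a constant. The worst-case Type~I error of such a test is an algebraic number and can be approximated to any accuracy. We show that nevertheless no algorithm decides, given the sample size, the test and an algebraic $\alpha$, whether the test is valid. It is also undecidable whether two such tests have the same worst-case error. The worst case is always attained by finitely many atoms plus a non-atomic part, but the number of atoms needed outgrows every computable function of the sample size. The tests we construct are artificial, and the results limit exact calibration only.
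\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

We study how precisely one can calibrate tests of the hypothesis that exchangeable observations $x_1,\dots,x_n$ are iid. Hutter \cite{Hut22} developed such tests for sample spaces without structure. They look only at the second-order counts $M_k$, the number of symbols that occur exactly $k$ times. All but one of his statistics are linear, $T=\sum_k t_kM_k$. Critical values and $p$-values are determined by the size $\sup_\vt P_\vt[T>c]$, where $\vt$ ranges over all iid distributions.

Hutter bounds the size approximately, by bounding the mean and variance of $T$ and using a Gaussian approximation. He also argues that for approximate purposes an alphabet of $n^3$ symbols can stand in for an infinite one. One would like to improve both steps to exact ones: to find the true size of a linear test, and an alphabet size $d(n)$ on which it is enough to check it. This looks feasible. On a fixed finite alphabet the size can be computed exactly. On an infinite alphabet the largest \emph{mean} of a linear statistic can be computed exactly too, and the size is always attained with finitely many atoms (Proposition~\ref{prop:pos}).

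We show that both improvements are impossible. Whether a deterministic test $\sum_kt_kM_k>c$ has a given algebraic level is undecidable (Theorem~\ref{thm:main}). The number of atoms needed to expose its worst case can exceed any computable function of $n$ (Theorem~\ref{thm:atoms}). These are statements about the class of all linear tests, with $n$ part of the input. They do not question the particular tests of \cite{Hut22} or their approximate validity.

\paragraph{Contents.}
Section~\ref{sec:ex} illustrates the two effects behind the proof. Section~\ref{sec:form} fixes notation, and Section~\ref{sec:pos} shows what can be computed. In Section~\ref{sec:enc} we turn a Diophantine equation into a linear test with a random critical value. In Section~\ref{sec:det} we remove the randomness without losing linearity or exactness, and state the main theorems. Section~\ref{sec:disc} lists what remains open. Appendix~\ref{sec:lem} proves two lemmas, and Appendix~\ref{sec:not} collects the symbols.

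\paragraph{Related work.}
Rejection probabilities are symmetric functions of $\vt$, so the closest work is on inequalities that hold in every number of variables. Hatami and Norine \cite{HN11} proved that inequalities between graph homomorphism densities are undecidable; see also \cite{BRW22}. Acevedo, Blekherman, Debus and Riener \cite{ABDR23} did the same for symmetric functions in several groups of variables. Debus and Schabert \cite{DS26} recently settled the case of a single group. We take from this line of work the plan of reducing from Hilbert's tenth problem, with multiplicities as the unknowns. Convergent approximations for such problems are developed in \cite{LC25}.

Those theorems allow arbitrary coefficients, and so do not apply to tests. A deterministic test gives every outcome the coefficient 0 or 1, and a linear test must put the ones on a half-space. Our contribution is that undecidability survives these restrictions. The proof does not use \cite{DS26}, and implies its undecidability theorem for a very restricted class of symmetric functions (end of Section~\ref{sec:det}).

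\section{Examples \& Proof Ideas}\label{sec:ex}

\paragraph{Worst cases know about whole numbers.}
Let $p_j:=\sum_x\theta_x^j$ be the probability that $j\ge2$ observations coincide. Cauchy--Schwarz gives $p_2^2\le p_3$. If $\vt$ has any atom, equality holds only for the uniform distributions, so it forces $1/p_2$ to be an integer. This is the effect used in \cite{BRW22,ABDR23}. We will use atoms of several different masses, whose numbers are the unknowns of an equation.

\paragraph{A coin from a magic square.}
A deterministic test can imitate fractional coefficients if the data contain exactly equiprobable outcomes. Von Neumann \cite{vN51} obtained such outcomes by reordering the data, but the counts $M_k$ ignore both order and labels. We use an arithmetic coincidence instead. The magic square
\[
 \begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}
\]
has row products $84,45,96$ and column products $72,105,48$. Both triples multiply to $9!$. Hence the sets
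\[
 \{84,45,96,\;71,104,47\}\qquad\text{and}\qquad\{83,44,95,\;72,105,48\}
\]
have the same sum and the same product of factorials. They are therefore equally likely as the counts of $447$ rolls of a fair die. Because the square is magic, adding a large constant to all entries makes the six products nearly equal. Then no loaded die makes either outcome more likely than the fair die does. So the coin is fair in the worst case, which is the case that determines the size.

\section{Problem Formalization and Preliminaries}\label{sec:form}

\paragraph{Iid distributions.}
We write $\{i:j\}:=\{i,\dots,j\}$, and $\ind{\cdot}$ for an indicator. The \emph{profile} of a sample of size $n$ is $(M_1,\dots,M_n)$. Equivalently, it is the partition of $n$ whose parts are the counts of the observed symbols. Under an iid distribution its law depends only on the masses of the atoms, that is, on a point of
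\[
 \Theta:=\{\vt:\ \theta_1\ge\theta_2\ge\dots\ge0,\ \textstyle\sum_x\theta_x\le1\}.
\]
The remaining mass is non-atomic and produces only singletons. Let $\Theta_d:=\{\vt\in\Theta:\theta_{d+1}=0\}$.

The probability that the observations are constant on each block of a given set partition is the product of $p_j$ over its block sizes $j\ge2$. By M\"obius inversion, the probability of each profile is an integer polynomial in $p_2,\dots,p_n$. Since $\theta_x\le1/x$, it is continuous on $\Theta$, which is compact in the product topology. Finitely supported probability vectors are dense in $\Theta$. Hence suprema over $\Theta$ agree with the suprema over distributions on $\N$ used in \cite{Hut22}.

\begin{definition}[Linear tests]
A \emph{linear statistic} for sample size $n$ is $T=\sum_{k=1}^nt_kM_k$ with $t_k\in\mathbb Z$. A \emph{linear test} is a reject region $\{T>c\}$, and an \emph{interval test} is a reject region $\{c\le T\le c'\}$, with $c,c'\in\mathbb Z$. A region $R$ has $\size(R):=\sup_{\vt\in\Theta}P_\vt[R]$, and is \emph{valid at level $\alpha$} if $\size(R)\le\alpha$.
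\end{definition}

\paragraph{Computability.}
A real algebraic number is given \emph{exactly} by its minimal polynomial and a rational isolating interval. We use two classical theorems.

By Tarski's theorem \cite{Tar51}, the ordered field of reals has effective quantifier elimination. So polynomial inequalities in a given finite number of real variables are decidable. Also, the maximum of a rational polynomial on a rational polytope is algebraic and exactly computable.

By the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem \cite{Mat93}, every recursively enumerable set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial. For $D\in\mathbb Z[a_1,\dots,a_r]$ with $r\ge1$, let
\[
 \mu(D):=\min\{a_1+\dots+a_r:\ a\in\N_0^r,\ D(a)=0\}\in\N_0\cup\{\infty\}.
\]
It follows that $\mu(D)=\infty$ is undecidable, even for a suitable fixed $r$ and bounded degree.

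\section{What Can Be Computed}\label{sec:pos}

The following facts are elementary. They show how little room there is for a negative result.

\begin{proposition}[Computable properties]\label{prop:pos}
Let $T$ be a rational-valued function of the profile. Let $\tau^*:=\max_\Theta\E_\vt[T]$ and $\tau_d^*:=\max_{\Theta_d}\E_\vt[T]$.
\begin{enumerate}\itemsep0pt
\item[(a)] $\tau^*=\tau^*_d$ for some finite $d$. In particular, $\tau^*$ is algebraic.
\item[(b)] If $0\le T\le1$, then $\tau_d^*\le\tau^*\le\tau_d^*+n^2/d$ for $d\ge1$, and the strict inequality $\tau^*<\alpha$ is decidable for algebraic $\alpha$.
\item[(c)] If $T$ is a linear statistic, then $\tau^*$ is exactly computable.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $\tau_d^*$ is algebraic and exactly computable by Tarski's theorem.

(a) Suppose a maximizer has infinitely many atoms. Choose $n$ of them with distinct masses. The map from these masses to their power sums of orders $1,\dots,n$ has an invertible Vandermonde Jacobian. So we can delete a sufficiently remote tail of $\vt$, and restore $\sum_x\theta_x^j$ for all $j\in\{1:n\}$ by moving the $n$ masses slightly. This leaves $\E_\vt[T]$ unchanged.

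(b) Making the atoms $x>d$ non-atomic affects the profile only if one of them is drawn twice. This has probability at most $\binom n2\sum_{x>d}\theta_x^2\le n^2/d$. To decide $\tau^*<\alpha$, increase $d$ until $\tau_d^*\ge\alpha$ or $\tau_d^*+n^2/d<\alpha$. By (a), one of the two eventually happens.

(c) We have $\E_\vt[T]=nt_1+\sum_xf(\theta_x)$, where $f(s):=\sum_kt_k\binom nks^k(1-s)^{n-k}-nt_1s$ satisfies $f(0)=f'(0)=0$. The case $f\equiv0$ is trivial. Otherwise compute a rational $\delta>0$ such that $f''$ has no zero in $(0,2\delta)$. If $f''<0$ there, making an atom of mass below $\delta$ non-atomic increases the mean. If $f''>0$ there, merging two such atoms increases it. So a maximizer has at most $1/\delta+1$ atoms.
\end{proof}

\section{Reducing Equations to Randomized Tests}\label{sec:enc}

For integers $L\ge2$ and $C\ge1$, put $W:=2C$ and let $c_1,\dots,c_W$ be the elements of
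\[
 \{-CL-C+1:-CL\}\ \cup\ \{CL+1:CL+C\}.
\]
For a linear statistic $S$ on $L$ observations, define the \emph{excess}
\begin{equation}\label{eq:F}
 F(\vt):=\sum_{j=1}^WP_\vt[S\ge c_j]-C .
\end{equation}
Comparing $S$ with a uniformly random $c_j$ rejects with probability $\frac12+F(\vt)/W$.

\begin{proposition}[Encoding an equation]\label{prop:enc}
From $D$ one can compute $L$, $C$ and $S$ such that
\begin{enumerate}\itemsep0pt
\item[(a)] $F(\vo)=0$;
\item[(b)] $F(\vt)\le-\theta_1^L$ on $\Theta_d$ for every finite $d\le\mu(D)$;
\item[(c)] if $\mu(D)<\infty$, then $F(\vt)>0$ for some finitely supported probability vector $\vt$.
\end{enumerate}
$L$ can be chosen to depend only on $r$ and an upper bound on $\deg D$.
\end{proposition}

The rest of this section is the proof. All $\vt$ in it have finitely many atoms, and $x,y$ range over the atoms.

\paragraph{Counting atoms by relative mass.}
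For $i\in\{-2r:2r\}$ call $2^i$ a \emph{node}, and let $1_i$ be the indicator function of $(\frac23 2^i,\frac43 2^i]$. These intervals are disjoint. Define
\begin{align*}
 A_i^x&:=\textstyle\sum_{y\ne x}1_i(\theta_y/\theta_x),\\
 G(A)&:=(1-A_{r+1}-\dots-A_{2r})^2\,\big(1-2D(A_{-r-1},\dots,A_{-2r})^2\big),\\
 \bar F(\vt)&:=\textstyle\sum_x\theta_x^L\,G(A^x).
\end{align*}
For any $L$, the function $\bar F$ has properties (a)--(c). Property (a) is trivial. In (b), $\sum_iA_i^x<\mu(D)$, so $D$ takes a non-zero integer value and $G(A^x)\le0$ for all $x$. For the largest atom the first factor of $G$ is 1, so $G(A^1)\le-1$.

For (c), let $D(a)=0$. Take one atom of weight 1 and $a_i$ atoms of weight $2^{-r-i}$ for $i\in\{1:r\}$, and normalize. Then $G(A^1)=1$. For every other $x$, exactly one atom is counted in $A^x_{r+1}+\dots+A^x_{2r}$, so $G(A^x)=0$. In this example all ratios $\theta_y/\theta_x$ are nodes.

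It therefore suffices to find a polynomial minorant of $\bar F$ which is tight when all ratios are nodes, and of which a positive integer multiple has the form \eqref{eq:F}.

Fix $\bar q\ge2+2\deg D$ and expand $G$ in products of falling factorials. Such a product counts tuples of distinct atoms with ratios in prescribed intervals. This gives integers $\psi_\vi$ with
\begin{equation}\label{eq:step}
 G(A^x)=\sum_{q=0}^{\bar q}\ \sum_{y_1,\dots,y_q}\bar\Psi_q\Big(\frac{\theta_{y_1}}{\theta_x},\dots,\frac{\theta_{y_q}}{\theta_x}\Big),\qquad
 \bar\Psi_q(s):=\sum_{\vi\in\{-2r:2r\}^q}\psi_\vi\prod_{l=1}^q1_{i_l}(s_l).
\end{equation}
Here and below, $x,y_1,\dots,y_q$ are distinct.

\paragraph{A minorant with separated signs.}
Let $\nu:=4r+1$ be the number of nodes and $\ell:=4\nu+2$. Put
\[
 \cK:=\{2(\bar q+1)^\ell+2(\bar q+1)^i:\ 0\le i<\ell\},\qquad L:=2\bar q\max\cK+1 .
\]
Write $|\kappa|$ for the sum of a multiset $\kappa$. A multiset $\kappa$ of $q\le\bar q$ elements of $\cK$ is the \emph{only} multiset from $\cK$ with sum $|\kappa|$. Indeed, $|\kappa|<2(q+1)(\bar q+1)^\ell$, so any such multiset has at most $q$ elements. Its multiplicities are then the lowest $\ell$ digits of $|\kappa|/2$ in base $\bar q+1$.

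Lemma~\ref{lem:interp} provides a partition $\cK=\cK_-\cup\cK_+$ and polynomials $g_-,g_+,\chi_i$. Define
\[
 \Psi_q(s):=\sum_\vi\psi_\vi\prod_l\chi_{i_l}(s_l)-\Lambda\Delta_q(s),\qquad
 \Delta_q(s):=\prod_lg_-(s_l)-\prod_lg_+(s_l).
\]
Since $0\le g_+\le g_-$ on $(0,\infty)$, we have $(g_--g_+)(s_l)\prod_{l'\ne l}g_-(s_{l'})\le\Delta_q(s)$ for every $l$. Exchanging one factor at a time and using \eqref{eq:interp} gives
\[
 \Big|\prod_l\chi_{i_l}(s_l)-\prod_l1_{i_l}(s_l)\Big|\le q\,\xi^q\,\Delta_q(s).
\]
Hence a sufficiently large integer $\Lambda$ has the following two properties.
\begin{itemize}\itemsep0pt
\item $\Psi_q\le\bar\Psi_q$ on $(0,\infty)^q$ for all $q\le\bar q$, with equality if all $s_l$ are nodes.
\item For $1\le q\le\bar q$, the monomials of $\Psi_q$ with all exponents in $\cK_+$ have positive coefficients, those with all exponents in $\cK_-$ have negative coefficients, and there are no others.
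\end{itemize}
Both properties are decidable, so we can search for $\Lambda$. The constant $\Psi_0=G(0)$ is odd, hence non-zero. By \eqref{eq:step},
\[
 F_0(\vt):=\sum_x\theta_x^L\sum_{q=0}^{\bar q}\sum_{y_1,\dots,y_q}\Psi_q\Big(\frac{\theta_{y_1}}{\theta_x},\dots,\frac{\theta_{y_q}}{\theta_x}\Big)
\]
is a minorant of $\bar F$ which is tight when all ratios are nodes. So $F_0$ and its positive integer multiples satisfy (a)--(c).

\paragraph{The linear statistic.}
Let $\kappa$ range over the multisets of at most $\bar q$ elements taken entirely from $\cK_+$ or entirely from $\cK_-$, including the empty one. Let $\lambda(\kappa)$ be the profile with parts $\kappa$ and one further part $L-|\kappa|>L/2$. It has no singletons, so its probability is a fixed positive integer times
\[
 \sum_{x,y_1,\dots,y_q}\theta_x^{L-|\kappa|}\theta_{y_1}^{\kappa_1}\cdots\theta_{y_q}^{\kappa_q}.
\]
Hence some positive integer multiple of $F_0$ equals $\sum_\kappa w_\kappa P_\vt[\lambda(\kappa)]$ with non-zero integers $w_\kappa$. For non-empty $\kappa$ from $\cK_\pm$, the sign of $w_\kappa$ is $\pm$. Put $C:=\max_\kappa|w_\kappa|$ and $S:=\sum_kt_kM_k$, where
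\[
 t_k:=\begin{cases}\pm Ck&\text{if }k\in\cK_\pm,\\ \sign(w_\kappa)Ck+w_\kappa&\text{if }k=L-|\kappa|,\\ 0&\text{otherwise.}\end{cases}
\]
This is well defined, because the sums $|\kappa|$ are distinct and $\max\cK<L/2$. On $\lambda(\kappa)$ we get $S=\sign(w_\kappa)CL+w_\kappa$, so $S\ge c_j$ for exactly $C+w_\kappa$ values of $j$.

Suppose the $t_k$ are all positive, or all negative, on the parts of some profile. Since $L$ is odd and $\cK$ consists of even numbers, one part has the form $L-|\kappa|$. The other parts are below $L/2$, so they lie in $\cK$. They sum to $|\kappa|$, so the profile is $\lambda(\kappa)$.

In every other profile, therefore, the parts of either sign sum to at most $L-1$. At most one part exceeds $L/2$, so $|S|\le C(L-1)+C=CL$. Then $S\ge c_j$ for exactly $C$ values of $j$. Thus $F=\sum_\kappa w_\kappa P_\vt[\lambda(\kappa)]$, which proves Proposition~\ref{prop:enc}.\qed

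\section{Deterministic Linear Tests}\label{sec:det}

\paragraph{The general idea.}
We enlarge the sample and reject only if it contains $h$ very frequent symbols with nearly equal counts. These counts select the critical value $c_j$, and the remaining $L$ observations supply $S$.

There are two difficulties. First, a half-space that contains the intended outcomes also contains unintended ones. We arrange that their contribution is largest for equally likely frequent symbols, and does not depend on $S$. Second, the frequent symbols need not be the heaviest atoms. The resulting error is tiny, but any positive error would destroy exactness. We absorb it in the margin $\theta_1^L$ of Proposition~\ref{prop:enc}(b).

\begin{proposition}[Exact derandomization]\label{prop:det}
Let $L,C,S$ have excess $F$ with $F(\vo)=0$. One can compute a sample size $n$ and an algebraic $\alpha\in(0,1)$, both depending only on $(L,C)$, and a linear test $R$ on $n$ observations such that
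\begin{enumerate}\itemsep0pt
\item[(a)] $\size(R)\ge\alpha$, strictly if $F(\vt')>0$ for some $\vt'$ with finitely many atoms;
\item[(b)] for each finite $d$, if $F(\vt)\le-\theta_1^L$ on $\Theta_d$, then $P_\vt[R]\le\alpha$ on $\Theta_d$.
\end{enumerate}
The same holds with an interval test $R'$ and a rational level $\alpha'$.
\end{proposition}

The next six paragraphs prove this.

\paragraph{Equiprobable counts.}
Let $h:=6W$ and let $b$ be a large integer. For $j\in\{1:W\}$ put $\eta:=2j-1$, and let $\rho_{j,i}$ and $\gamma_{j,i}$, for $i\in\{1:3\}$, be the row and column products of
\[
 \begin{pmatrix}b-3\eta&b+2\eta&b+\eta\\ b+4\eta&b&b-4\eta\\ b-\eta&b-2\eta&b+3\eta\end{pmatrix}.
\]
The row products are $b^3-7\eta^2b\pm6\eta^3$ and $b^3-16\eta^2b$. The column products are $b^3-13\eta^2b\pm12\eta^3$ and $b^3-4\eta^2b$. As $\eta$ runs through the odd positive integers, the numbers $7\eta^2,16\eta^2,13\eta^2,4\eta^2$ are all different. So for large $b$, the $12W$ numbers $\rho_{j,i},\rho_{j,i}-1,\gamma_{j,i},\gamma_{j,i}-1$ are positive and distinct. Let $k_-$ and $k_+$ be the smallest and the largest of them. Define the $h$-element sets
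\[
 \vk^j:=\{\rho_{j,i},\ \gamma_{j,i}-1:\ i\le3\}\ \cup\ \{\rho_{j',i}-1,\ \gamma_{j',i}:\ i\le3,\ j'\ne j\}.
\]
They all have the same sum $n'$. Since $\prod_i\rho_{j,i}=\prod_i\gamma_{j,i}$, they also have the same product of factorials. Put
\[
 n:=n'+L,\qquad J:=n-hk_-\ \ge L,\qquad Z:=(h(n+1))^{J+h}.
\]
As $b\to\infty$ we have $k_-\sim b^3$, $k_+-k_-=O(b)$, $J=O(b)$ and $\ln Z=O(b\ln b)$. So we can search for a $b$ such that the $12W$ numbers are positive and distinct, and
\begin{equation}\label{eq:b}
 (k_+-k_-)^2\le k_-,\qquad J<k_-,\qquad 2^{k_-}\ge2(6h)^LZ^5 .
\end{equation}

\paragraph{The test.}
Call a symbol \emph{frequent} if its count lies in $\cH:=\{k_-:k_+\}$. Since $n<(h+1)k_-$, at most $h$ symbols are frequent. Let $Y_j:=M_{\rho_{j,1}}$. Let $E_1,\dots,E_m$ be the following affine functions of the profile, in this order:
\begin{gather*}
 \sum_{k\in\cH}M_k-h,\qquad n'-\sum_{k\in\cH}kM_k,\qquad\sum_jY_j-1,\\
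 M_k-\sum_jY_j\ind{k\in\vk^j}\quad(k\in\cH),\qquad\sum_{k\le L}t_kM_k-\sum_jc_jY_j .
\end{gather*}
Here $t_k$ are the coefficients of $S$. Let $\bar E$ be the maximum of all $|E_i|$ over profiles of size $n$, and put
\[
 T:=\sum_{i=1}^m(2\bar E+2)^{m-i}E_i,\qquad R:=\{T\ge0\},\qquad R':=\{0\le T\le\bar E\}.
\]
$T$ is a linear statistic plus an integer constant, so $R$ is a linear test and $R'$ is an interval test. The sign of $T$ is that of the first non-zero $E_i$, and $|T|>\bar E$ unless $E_1=\dots=E_{m-1}=0$.

Always $E_1\le0$, so rejection requires exactly $h$ frequent symbols. Let $\vk$ be the multiset of their counts. The functions $E_1,\dots,E_{m-1}$ depend only on $\vk$. Since the $Y_j$ are non-negative integers, these functions all vanish iff $\vk=\vk^j$ for some $j$. There are thus two cases.
\begin{itemize}\itemsep0pt
\item If $\vk=\vk^j$, exactly $L$ observations remain, and both tests reject iff these have $S\ge c_j$.
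\item Otherwise $R'$ accepts, and the decision of $R$ depends only on $\vk$.
\end{itemize}
Let $\cA$ be the set of multisets rejected in the second case, so $\cA=\emptyset$ for $R'$. It does not depend on $S$. Rejection requires $E_2\ge0$, so every $\vk\in\cA$ has $n-J\le|\vk|\le n'$. From here on, the two tests are treated together.

\paragraph{The rejection probability.}
Let $\beta(\vk)$ be the probability that $|\vk|$ uniform draws from $h$ symbols have the multiset of counts $\vk$. For each value of $|\vk|$ these probabilities sum to at most 1. By construction,
\[
 \beta:=\beta(\vk^j)=h!\,h^{-n'}\,n'!\Big/\prod_{k\in\vk^j}k!
\]
does not depend on $j$. The first $hk_-$ uniform draws are perfectly balanced with probability at least $(n+1)^{-h}$, since this is their most likely count vector. At most $J$ draws follow. Hence $\beta\ge(n+1)^{-h}h^{-J}\ge1/Z$.

Let $\vt$ have finitely many atoms, and let $I$ be a set of $h$ of them, with total mass $u$. Let $P_I$ be the probability of rejecting with $I$ as the set of frequent symbols. The rejection probability is $\sum_IP_I$. Put $z_x:=h\theta_x$ and $\vz_I:=(z_x)_{x\in I}$. With $\sigma_\vk$ as in Lemma~\ref{lem:smooth}, the counts of the atoms in $I$ form the multiset $\vk$ with probability
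\begin{equation}\label{eq:cfg}
 \binom n{|\vk|}\,\beta(\vk)\,\sigma_\vk(\vz_I)\,(1-u)^{n-|\vk|}.
\end{equation}
If $u=1$, then $P_I=0$. Otherwise the remaining observations are conditionally iid from $\vt^I$, the distribution $\vt$ conditioned on avoiding $I$. Write $f_k(u):=\binom nku^k(1-u)^{n-k}$. By \eqref{eq:b} and Lemma~\ref{lem:smooth}, $\sigma_\vk(\vz_I)\le u^{|\vk|}$ whenever $\vk$ has entries in $\cH$. With \eqref{eq:F} this gives
\begin{equation}\label{eq:PI}
 P_I\le B(u)+\beta f_{n'}(u)F(\vt^I),\qquad
 B(u):=\sum_{\vk\in\cA}\beta(\vk)f_{|\vk|}(u)+C\beta f_{n'}(u).
\end{equation}
Equality holds if the atoms in $I$ have equal masses. Using $\sum_{i\le J}\binom ni\le(n+1)^J$, we also get
\begin{equation}\label{eq:B}
 B(u)\le\sum_{k=n-J}^{n'}f_k(u)\le(n+1)^Ju^{n-J}(1-u)^L .
\end{equation}

\paragraph{The level.}
Define $\alpha:=\max_{[0,1]}B$, which is algebraic and exactly computable. For $R'$ it is the rational number $\alpha'=C\beta f_{n'}(n'/n)$. Since $f_{n'}(n'/n)\ge1/(n+1)$, we have $\alpha\ge Z^{-2}$. By \eqref{eq:B}, the maximum is attained at some $u^*\in(0,1)$, and $\alpha<1$.

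Let $\vt$ consist of $h$ atoms of mass $u^*/h$ together with $(1-u^*)\vt'$. By the equality case of \eqref{eq:PI}, it is rejected with probability at least $\alpha+\beta f_{n'}(u^*)F(\vt')$. Taking $\vt'=\vo$, or $\vt'$ with $F(\vt')>0$, proves (a).

\paragraph{The heaviest atoms.}
Assume the hypothesis of (b) and let $\vt\in\Theta_d$. Let $I_0:=\{1:h\}$ have mass $u$, and put $\varepsilon:=\theta_{h+1}^L$. We may assume that $\vt$ has at least $h$ atoms and $u<1$, since otherwise it is never rejected. Now $\vt^{I_0}\in\Theta_d$, and its largest mass is at least $\theta_{h+1}$. So $F(\vt^{I_0})\le-\varepsilon$.

If $u\ge\frac12$, then \eqref{eq:B} gives $B(u)\le(2(n+1))^Jf_{n'}(u)\le Z^2\beta f_{n'}(u)$. Hence $P_{I_0}\le B(u)(1-\varepsilon/Z^2)$ by \eqref{eq:PI}. If $u<\frac12$, then \eqref{eq:B} and \eqref{eq:b} give $P_{I_0}\le B(u)\le Z2^{-n}\le\alpha/2$. In both cases
\begin{equation}\label{eq:main}
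 P_{I_0}\le\alpha(1-\varepsilon/Z^2)\le\alpha-\varepsilon/Z^4 .
\end{equation}

\paragraph{All other sets of atoms.}
For $I\ne I_0$ we have $\pi_I:=\prod_{x\in I}z_x\le z_1\cdots z_{h-1}z_{h+1}$. Also $z_1+\dots+z_{h-1}+2z_{h+1}\le h$. The inequality of arithmetic and geometric means gives $2z_1\cdots z_{h-1}z_{h+1}\le1$ and $z_1\cdots z_{h-1}\le(\frac h{h-1})^{h-1}<3$. Therefore
\[
 \pi_I\le\tfrac12,\qquad\pi_I\le3h\theta_{h+1},\qquad\sum_I\pi_I\le\Big(\sum_xz_x\Big)^h\le h^h .
\]
Since $z_x\le h$, every $\vk$ that can be rejected has $\sigma_\vk(\vz_I)\le h^J\pi_I^{k_-}$. Summing \eqref{eq:cfg} over these $\vk$ gives $P_I\le(h(n+1))^J\pi_I^{k_-}$. Write $\pi_I^{k_-}=\pi_I^{k_--L-1}\cdot\pi_I^L\cdot\pi_I$ and apply the three bounds in turn:
\[
 \sum_{I\ne I_0}P_I\le Z\,2^{-(k_--L-1)}(3h)^L\varepsilon=2(6h)^LZ\,2^{-k_-}\varepsilon\le\varepsilon/Z^4 .
\]
The last step is \eqref{eq:b}. Adding \eqref{eq:main} proves (b), and with it Proposition~\ref{prop:det}.\qed

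\paragraph{Summary.}
Combining the two reductions gives the main results.

\begin{theorem}[Exact validity is undecidable]\label{thm:main}
Each of the following questions is undecidable. In (i)--(iii) the sample size is part of the input.
\begin{enumerate}\itemsep0pt
\item[(i)] Is a given linear test valid at a given algebraic level $\alpha\in(0,1)$?
\item[(ii)] Do two given linear tests on the same number of observations have the same size?
\item[(iii)] Is a given interval test valid at a given rational level?
\item[(iv)] For a suitable fixed sample size: is $\{S\ge c\}$ valid at level $5\%$, given a linear statistic $S$ and an independent random integer $c$ with a finitely supported rational distribution?
\end{enumerate}
In particular, the size of a linear test is algebraic, but no algorithm computes it exactly.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:enc} and~\ref{prop:det} to $D$. If $\mu(D)<\infty$, then $\size(R)>\alpha$. If $\mu(D)=\infty$, then $P_\vt[R]\le\alpha$ on every $\Theta_d$, so $\size(R)=\alpha$ by Propositions~\ref{prop:pos}(a) and~\ref{prop:det}(a). The same holds for $R'$ and $\alpha'$. This proves (i) and (iii).

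For (ii), keep $L$ and $C$, and apply Proposition~\ref{prop:det} also to $S_0:=-(CL+1)M_L$. Its excess is $-p_L\le-\theta_1^L$. The resulting test has the same $n$ as $R$, and size exactly $\alpha$.

For (iv), fix $r$ and the degree bound, and thereby $L$. With probability $\frac1{10}$ let $c$ be a uniformly chosen $c_j$, and otherwise let $c$ exceed all values of $S$. The rejection probability is $\frac1{20}+F(\vt)/(10W)$. It is at most $\frac1{20}$ on $\Theta$ iff $\mu(D)=\infty$.
\end{proof}

\begin{theorem}[No computable number of atoms suffices]\label{thm:atoms}
Let $d^*(n)$ be the least $d$ such that every linear test on at most $n$ observations attains its size on $\Theta_d$. Then $d^*(n)$ is finite for all $n$. For every computable $\varphi:\N\to\N$, we have $d^*(n)>\varphi(n)$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
For each $n$ there are only finitely many sets of profiles, so $d^*(n)<\infty$ by Proposition~\ref{prop:pos}(a). Let $n(D)$ be the sample size of the test $R$ built from $D$. If $\mu(D)<\infty$, then $\size(R)>\alpha$, whereas $P_\vt[R]\le\alpha$ on $\Theta_{\mu(D)}$. So $d^*(n(D))>\mu(D)$.

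We may assume that $\varphi$ is non-decreasing. Let $\bar n(e)$ be $e$ plus the largest $n(D)$ among polynomials $D$ written with at most $e$ bits, with $\max\emptyset:=0$. This function is computable and strictly increasing. By the DPRM theorem there is an integer polynomial $D(e,a)$ such that, for every $e\in\N$, $D(e,\cdot)$ has a zero in $\N_0^r$ and all such zeros have $a_1=\varphi(\bar n(e+1))$. For large $e$, writing down $D(e,\cdot)$ takes $O(\log e)\le e$ bits. For $\bar n(e)\le n<\bar n(e+1)$ we then get $d^*(n)>\varphi(\bar n(e+1))\ge\varphi(n)$.
\end{proof}

\paragraph{Symmetric functions with two coefficients.}
Let $\mathsf m_\lambda$ be the monomial symmetric function of a partition $\lambda$. The test $R'$ is valid at level $\alpha'$ iff
\[
 \sum_{\lambda\vdash n}\big(\alpha'-\ind{\lambda\in R'}\big)\,\frac{n!}{\prod_i\lambda_i!}\;\mathsf m_\lambda(s_1^2,\dots,s_d^2)\ \ge\ 0
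\]
for all $d$ and all $s\in\mathbb R^d$. So Theorem~\ref{thm:main}(iii) strengthens the undecidability theorem of \cite{DS26}. Non-negativity remains undecidable for even symmetric forms whose coefficients in this basis take only two rational values, one of them on a slab of partitions and the other outside it.

\section{Conclusion}\label{sec:disc}

\paragraph{Summary.}
The bounds of \cite{Hut22} on the mean of a linear statistic can always be sharpened to exact values by an algorithm. The bounds on its tail probability cannot. For linear tests and algebraic $\alpha$, the question $\size(R)<\alpha$ is decidable and the question $\size(R)\le\alpha$ is not. Polynomially many atoms determine the size to within $1/n$, but no computable number of atoms determines it exactly.

\paragraph{Outlook.}
Our tests have enormous coefficients and sample sizes. It would be useful to know how small the coefficients must be for exact calibration to become possible. For deterministic one-sided tests, our level is algebraic and depends on the instance. We have not shown undecidability for these tests at rational levels, nor for any class of deterministic tests at a fixed level such as $5\%$. Finally, Theorem~\ref{thm:atoms} says nothing about small $n$, where $d^*(n)$ may well be moderate.

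\appendix
\section{Technical Lemmas}\label{sec:lem}

\paragraph{Interpolation with prescribed exponents.}
We use Descartes' rule of signs: a non-zero real polynomial has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes. The $\nu$ nodes and the indicators $1_i$ are those of Section~\ref{sec:enc}.

\begin{lemma}[Sparse Hermite interpolation]\label{lem:interp}
Let $\cK$ be a set of $4\nu+2$ positive integers. One can compute a partition $\cK=\cK_-\cup\cK_+$ and rational polynomials $g_-,g_+,\chi_i$ with the following properties. The polynomial $g_\pm$ has positive coefficients and exponent set exactly $\cK_\pm$. Each $\chi_i$ has its exponents in $\cK_-$. At the nodes, $g_-=g_+$. For some $0<\xi<\infty$ and all $i$,
\begin{equation}\label{eq:interp}
 |\chi_i-1_i|\le\xi\,(g_--g_+)\qquad\text{and}\qquad\max\{|\chi_i|,1_i\}\le\xi\,g_-\qquad\text{on }(0,\infty).
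\end{equation}
\end{lemma}

\begin{proof}
Split $\cK$ into two sets of $2\nu+1$ exponents. On each set, linear algebra gives a non-zero rational polynomial that vanishes to second order at all nodes. By Descartes' rule these zeros are exactly double, there are no other positive zeros, and the $2\nu+1$ coefficients are non-zero and alternate in sign. Make the leading coefficient positive. Then the polynomial is non-negative on $(0,\infty)$ and has $\nu+1$ positive coefficients, including the first and the last.

Let $\omega$ be the sum of the two polynomials, and write $\omega=g_--g_+$ by separating its positive and negative terms. Then $\cK_-$ has $2\nu+2$ elements and contains $\min\cK$ and $\max\cK$. The only positive zeros of $\omega$ are the nodes, and they are exactly double.

Using $2\nu$ exponents from $\cK_-$, choose $\chi_i$ with $\chi_i(2^j)=\ind{i=j}$ and $\chi_i'(2^j)=0$ at every node $2^j$. This square linear system is solvable, because by Descartes' rule its homogeneous version has only the zero solution.

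The ratio $|\chi_i-1_i|/\omega$ is bounded near each node, where the numerator vanishes to second order. It is bounded near $0$ and $\infty$, where $1_i=0$, because $\omega$ contains the extreme exponents. It is also bounded on compact sets without nodes. This gives the first inequality. The second holds because every monomial of $\chi_i$ occurs in $g_-$, and $g_-$ is bounded away from zero where $1_i=1$.
\end{proof}

\paragraph{Nearly equal counts favour equal masses.}
The next inequality is of the kind used for quasi-uniform profiles in the profile maximum likelihood literature; see \cite{OSVZ04}. We include a proof. For a multiset $\vk=\{k_1,\dots,k_h\}$ of positive integers, let
\[
 \sigma_\vk(\vz):=\frac1{h!}\sum_{\pi}\prod_{i=1}^hz_{\pi(i)}^{k_i},
\]
where $\pi$ ranges over the permutations of $\{1:h\}$.

\begin{lemma}[Smoothing]\label{lem:smooth}
If $(k-l)^2\le k+l$ for all $k,l\in\vk$, then $\sigma_\vk(\vz)\le\big(\frac1h\sum_iz_i\big)^{|\vk|}$ for all $\vz\in(0,\infty)^h$, with equality if all $z_i$ are equal.
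\end{lemma}

\begin{proof}
Two positive numbers with mean 1 can be written as $y=e^v/\cosh v$ and $y'=e^{-v}/\cosh v$ with $v\ge0$. Then
\[
 \tfrac12\big(y^k(y')^l+y^l(y')^k\big)=\frac{\cosh((k-l)v)}{(\cosh v)^{k+l}} .
\]
For an integer $\delta\ge0$, integrating $\delta\tanh(\delta v)\le\delta^2\tanh v$ gives $\cosh(\delta v)\le(\cosh v)^{\delta^2}$. So the displayed expression is at most 1 for $k,l\in\vk$.

Fix two coordinates of $\vz$, and pair the permutations that differ by exchanging them. By the above and homogeneity, replacing both coordinates by their mean does not decrease $\sigma_\vk$. Repeatedly averaging the largest and the smallest coordinate makes $\vz$ converge to the constant vector with the same mean. The claim follows by continuity.
\end{proof}

\section{List of Notation}\label{sec:not}

\begin{tabular}{ll}
\textbf{Symbol}&\textbf{Explanation}\\
$M_k$&number of symbols that occur exactly $k$ times\\
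$\Theta$, $\Theta_d$&atom masses of iid distributions; those with at most $d$ atoms\\
$p_j$&power sum $\sum_x\theta_x^j$\\
$\size(R)$&worst-case Type~I error of the reject region $R$\\
$D$, $\mu(D)$&integer polynomial; least coordinate sum of a natural zero\\
$S$, $L$&linear statistic that encodes $D$; its sample size\\
$c_1,\dots,c_W$&the $W=2C$ critical values for $S$\\
$F$&excess, defined in \eqref{eq:F}\\
$\cK_+$, $\cK_-$&small counts with positive and negative coefficient in $S$\\
$h$, $\cH$&number of frequent symbols; range of their counts\\
$\vk^j$, $n'$, $\beta$&counts that select $c_j$; their sum; their uniform probability\\
$J$, $Z$&$n-hk_-$ and $(h(n+1))^{J+h}$\\
$B(u)$&polynomial in \eqref{eq:PI}, whose maximum is the level\\
$d^*(n)$&number of atoms needed to attain the sizes of all linear tests
\end{tabular}

\end{document}
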